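# The Long-Run Prediction Error of Learnt Observable Operator Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Observable operator models (OOMs) can be learnt constructively from counting statistics, and the constructive error controlling (CEC) algorithm minimizes a bound on the error in the learnt parameters. A learnt model, however, is used as a recursive predictor on long sequences. There it may produce negative probabilities, and a small parameter error alone does not keep it on track. We show that it suffices to *dither* the model once, by a random scalar that may be far smaller than the sampling error. For every stationary process with an OOM of the given dimension, we bound the expected time-averaged one-step error of the dithered model, in a truncated Hellinger loss, uniformly in the test length. The bound is governed by the quantity that CEC minimizes. It assumes neither positivity nor mixing, and states are never repaired. We then determine the learning curve up to logarithmic factors, for mixing processes with conditional probabilities bounded below and for regular algorithms such as CEC-B with fixed string length. The curve is an explicit functional of the likelihood ratio between past and future. Power laws $T^{-\beta}$ in the training length $T$ occur with every $\beta\in(\frac12,1]$, already for two-state hidden Markov models.

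**Keywords:** Observable operator model, spectral learning, negative probability problem, learning curve

## 1 Introduction

Observable operator models (Jaeger, 2000) describe a stochastic process by one real matrix per symbol. They include the hidden Markov models (HMMs), and they can be estimated from substring counts by linear algebra. The basic scheme for doing so depends on two auxiliary matrices, the characterizer $C$ and the indicator $Q$. It is closely related to spectral learning of HMMs and predictive state representations (Thon and Jaeger, 2015).

The error controlling algorithm (Zhao et al., 2009a) and its constructive successor CEC (Zhao et al., 2009b) choose $C$ and $Q$ to minimize a bound on the error in the learnt matrices. Models are judged, however, by their one-step predictions along a long test sequence. In the experiments of Zhao et al. (2009b) this error falls roughly like a power $T^{-\beta}$ of the training length. The parameter bound does not explain this. Each state update divides by a learnt "probability" that may be tiny or negative. Whether negative values occur is undecidable (Wiewiora, 2008), and in practice states are repaired heuristically. Two questions therefore arise. Does the quantity minimized by CEC control the error on arbitrarily long test sequences? And what determines $\beta$?

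The closest earlier result is Theorem 7 of Hsu et al. (2012). It bounds the Kullback–Leibler error of a spectral predictor at each time by $O(T^{-1/4})$, given $T$ independent samples. It requires a full-rank HMM in which every entry of every operator is positive. Hefny et al. (2015) analyze the states of learnt filters under a Lipschitz assumption on the update, which they note cannot be guaranteed. Infinite-horizon robustness results such as those of Even-Dar et al. (2007) and Chigansky and van Handel (2007) concern approximate models that are themselves valid.

In this article we answer both questions for the basic scheme with one small addition: the learnt model is perturbed once, in a fixed direction, by a random amount. We assume a stationary process and the correct model dimension. The error is a squared Hellinger distance, truncated at one and averaged over time, test data and the perturbation.

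- Theorem 1 bounds this error, uniformly in the test length, by the counting error times a logarithm and a polynomial in the CEC criterion. No further assumption on the process is needed.
- Theorem 2 identifies the error, up to logarithmic factors, as
$$\frac1T\sum_a \mathbb E\,\frac1{\rho^a+T^{-1/2}},$$
where $\rho^a$ measures how well an independently drawn past and future fit together across the symbol $a$. The upper bound needs mixing and a bounded CEC criterion. The lower bound also needs conditional probabilities bounded below and a regular choice of $C$ and $Q$.
- Two examples show that every $\beta\in(\frac12,1]$ occurs, and that without the random perturbation an arbitrarily small parameter error can cause a constant long-run error.

The main tool is the subharmonicity of growth rates of matrix products in a parameter, an idea due to Herman (1983) and Craig and Simon (1983). Our block estimate is a one-sided relative of the avalanche principle of Goldstein and Schlag (2001). Our forgetting estimate uses exterior squares in the manner of Benoist et al. (2019). Anomalous exponents of a similar origin are known for products of positive random matrices (Derrida and Hilhorst, 1983).

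Section 2 reviews the basic scheme and fixes the error measure. Section 3 proves the uniform bound, and Section 4 presents the learning curve. Section 5 gives the examples and Section 6 concludes. The longer proofs are in the appendix.

## 2 The Basic Scheme and Its Prediction Error

Let $(X_t)$ be a stationary process over an alphabet $O$ of $\ell\ge2$ symbols. We write $a,b$ for symbols, $h,x,y$ for words, $P(x)$ for the probability of $x$, and $P(y|x)=P(xy)/P(x)$. Throughout, we assume that the process has an $m$-dimensional OOM:
$$P(x)=\sigma\tau_xw,\qquad \sigma=\mathbf 1_m^{\mathsf T},\qquad \tau_{a_1\dots a_n}=\tau_{a_n}\cdots\tau_{a_1}.$$

Fix a string length $k\ge1$ and put $K=\ell^k$. Let $f$ be the vector of relative frequencies of the words of length $2k+1$ in a training sequence of length $T$. The normalized counting matrices, indexed by $x,y\in O^k$, are
$$[W_a]_{y,x}=f(xay),\qquad [V]_{y,x}=\sum_bf(xyb).$$
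Stars denote the same objects formed from true probabilities, and $E_V=V-V^*$, $E_a=W_a-W_a^*$.

> **Algorithm 1: The basic scheme with dithering**
>
> *Input:* the training sequence, $m$, $k$, and a number $\eta\in(0,1]$.
>
> 1. Choose $C\in\mathbb R^{m\times K}$ and $Q\in\mathbb R^{K\times m}$ with $\sigma C=\mathbf 1_K^{\mathsf T}$ and $CVQ$ invertible, for instance by CEC. Put $B=Q(CVQ)^{-1}$.
> 2. Put $\hat\tau_a=CW_aB$ and $\hat w=CV\mathbf 1_K$.
> 3. Draw $z$ uniformly from $[0,\eta]$ and put $\tau_a(z)=(1-z)\hat\tau_a+\frac z\ell\,\hat w\sigma$.
>
> *Output:* the model $\hat P(x)=\sigma\tau_x(z)\hat w$.

This is the scheme of Zhao et al. (2009b), except for step 3 and for the initial vector, which we read off the counts. Since $V$ and $\sum_aW_a$ have equal column sums, the model is *normalized*: $\sigma\sum_a\tau_a(z)=\sigma$ and $\sigma\hat w=1$. It need not be nonnegative.

With $|\cdot|$ the Euclidean norm and $\|\cdot\|_2$ the spectral norm, put
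$$\kappa=\|C\|_2\|B\|_2,\qquad \Delta=\max\{\|E_V\|_2,\ \max_a\|E_a\|_2,\ |E_V\mathbf 1_K|\}.$$
The criterion minimized by CEC uses the Frobenius norm of $C$ and is thus an upper bound on $\kappa$. From $CVB=I$ and $\|V\|_2\le1$ we get $\kappa\ge1$.

The model predicts by $\hat P(a|h)=\hat P(ha)/\hat P(h)$, which is the usual recursive filter without repairs or restarts. To score predictions of either sign, write $\langle s\rangle=\operatorname{sgn}(s)\sqrt{|s|}$ and define
$$d(h)=\min\Big\{1,\ \sum_a\big(\langle\hat P(a|h)\rangle-\sqrt{P(a|h)}\big)^2\Big\},\qquad \mathcal E_n=\frac1n\sum_{t=0}^{n-1}\mathbb E_z\mathbb E\,d(X_{1:t}),$$
with $d(h)=1$ if $\hat P(h)=0$. The expectations are over $z$ and a fresh test sequence. The training sequence is held fixed.

Checking the cases of equal and opposite signs gives, for real $s,s'$ and $p>0$,
$$(\langle s\rangle-\langle s'\rangle)^2\le2|s-s'|,\qquad(\langle s\rangle-\sqrt p)^2\le 2(s-p)^2/p.\tag{1}$$
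The squared Euclidean prediction error, truncated at one, is at most $9d(h)$. By (1) it is comparable to $d(h)$ when conditional probabilities are bounded below. Moreover, $d(h)$ bounds the probability that the next observed symbol was given a nonpositive "probability".

## 3 Controlling the Error at Every Horizon

**Theorem 1** *There is an absolute constant $c$ with the following property. For every stationary process with an $m$-dimensional OOM, every training sequence, every choice of $C,Q,\eta$ in Algorithm 1, and every $n\ge k$,*
$$\mathcal E_n\le c\,k^2\kappa^2\,\varepsilon\log\frac{2\varepsilon}{\eta},\qquad\text{where }\ \varepsilon=\eta+4\ell\kappa^2\Delta .$$

The dither may be as small as $T^{-100}$ at the cost of a factor $O(\log T)$. Choosing it requires no knowledge of $\Delta$. We prepare the proof with two propositions.

Let $\Phi$ have rows $\sigma\tau_y$ and let $\Psi$ have columns $\tau_xw$, for $x,y\in O^k$. Then $V^*=\Phi\Psi$ and $W_a^*=\Phi\tau_a\Psi$. Suppose that $V^*$ has rank $m$. Then $\Phi$ is injective and $\Psi$ is surjective, so $\sigma\sum_a\tau_a=\sigma$ and $\sum_a\tau_aw=w$. For $u\in\mathbb C^m$ define
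$$\|u\|=\sup_j\sum_{x\in O^j}|\sigma\tau_xu| .$$
This is a norm, and we use the same symbol for its operator norm. The sums increase with $j$, whence
$$|\sigma u|\le\|u\|,\qquad \sum_a\|\tau_au\|=\|u\|.$$

Call $u$ *positive* if $\sigma\tau_xu\ge0$ for all $x$. In that case $\|u\|=\sigma u$, and every $\tau_au$ is positive. A normalized, possibly complex, model $(\tilde\tau_a,\tilde w)$ is *$\varepsilon$-close* if for all $a,x,u$
$$\|\tau_x(\tilde\tau_a-\tau_a)u\|\le\frac\varepsilon\ell P(x)\|u\|,\qquad\|\tau_x(\tilde w-w)\|\le\varepsilon P(x).\tag{2}$$
These notions are invariant under changes of basis that preserve $\sigma$.

**Proposition 1** *If $\kappa\Delta\le\frac12$, then $V^*$ has rank $m$ and the true OOM can be written in a basis where $C\Phi=I$. In this basis $(\hat\tau_a,\hat w)$ is $4\ell\kappa^2\Delta$-close, and*
$$\|\tau_xu\|\le2\kappa P(x)\sum_{y\in O^k}|\sigma\tau_yu|.\tag{3}$$

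*Proof:* The matrix $CV^*Q=(I-CE_VB)\,CVQ$ is invertible, and $B^*=Q(CV^*Q)^{-1}$ satisfies $\|B^*\|_2\le2\|B\|_2$. Hence $C\Phi$ is invertible. As $\sigma C\Phi=\sigma$, we may change basis so that $C\Phi=I$. Then $\Psi B^*=I$, $CW_a^*=\tau_aCV^*$ and $w=CV^*\mathbf 1_K$.

For $e\in\mathbb C^K$, the vector $Ce=\Psi(B^*Ce)$ is a combination of the vectors $\tau_hw$, $h\in O^k$, with coefficients of modulus at most $2\kappa|e|$. Stationarity gives $\sum_hP(hx)=P(x)$, so
$$\|\tau_xCe\|\le2\kappa P(x)|e|.$$
Taking $e=\Phi u$ proves (3). For closeness, apply the same inequality to the error identity of Zhao et al. (2009a) and its analogue for the initial vector,
$$\hat\tau_a-\tau_a=(CE_a-\tau_aCE_V)B,\qquad\hat w-w=CE_V\mathbf 1_K,\tag{4}$$
using $|Bu|=|BC\Phi u|\le\kappa\|u\|$ and $P(ax)\le P(x)$. □

The next statement is a standard consequence of potential theory.

**Proposition 2** *Let $\varphi$ be subharmonic with $\varphi\le A$ on the open disc of radius $r$ about $z_0$. Let $I$ be a segment of length $\eta$ in the concentric closed disc of radius $r/2$. Then*
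$$\frac1\eta\int_I(A-\varphi)\le4\log\frac{4er}{\eta}\cdot\big(A-\varphi(z_0)\big).$$

See Appendix A.1 for the proof.

*Proof of Theorem 1:* Since $\mathcal E_n\le1$, we may assume that $k\kappa\varepsilon$ is below a small absolute constant. By Proposition 1 the learnt model is then $\varepsilon$-close. In particular $\hat w$ is positive and $\|\hat w\|=1$. Put $N=n+k$. For complex $z$ define the *growth function*
$$\varphi_N(z)=\mathbb E\log\frac{\|\tau_{X_{1:N}}(z)\hat w\|}{P(X_{1:N})}.\tag{5}$$
The logarithm of a norm of a polynomial vector is subharmonic, so $\varphi_N$ is subharmonic.

**The growth is nearly correct for most $z$.** Put $z_0=2\varepsilon$ and
$$G_a=\tau_a(z_0)-(1-z_0)\tau_a=(1-z_0)(\hat\tau_a-\tau_a)+\tfrac{z_0}{\ell}\hat w\sigma.\tag{6}$$
For positive $u$, (2) gives
$$\sigma\tau_xG_au\ge[-\varepsilon+2\varepsilon(1-\varepsilon)]\,P(x)\,\sigma u/\ell\ge0.$$
Thus $G_a$ preserves positivity. Consequently $\sigma\tau_x(z_0)\hat w\ge(1-\varepsilon)(1-z_0)^{|x|}P(x)$, and $\varphi_N(z_0)\ge-5\varepsilon N$.

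On the disc $|z-z_0|<4\varepsilon$ we have
$$\sum_a\|(\tau_a(z)-\tau_a)u\|\le\big(|1-z|\varepsilon+2|z|\big)\|u\|\le\varepsilon_1\|u\|,\qquad\varepsilon_1=14\varepsilon.\tag{7}$$
By Jensen's inequality, $\varphi_N(z)\le\log\sum_{x\in O^N}\|\tau_x(z)\hat w\|\le\varepsilon_1N$ there. Proposition 2 now yields
$$\mathbb E_zD\le76\,\varepsilon N\log(16e\varepsilon/\eta),\qquad D:=\varepsilon_1N-\varphi_N(z).\tag{8}$$

**Norms predict well.** Fix $z\in[0,\eta]$ with $D<\infty$, so that $u_t=\tau_{X_{1:t}}(z)\hat w$ is almost surely nonzero for $t\le N$. Let $p_t=P(\cdot|X_{1:t})$. In the spirit of norm OOMs (Zhao and Jaeger, 2007), define an auxiliary probability vector
$$q_t(a)=\frac{\|\tau_a(z)u_t\|}{S_t\|u_t\|}.$$
Its normalizer satisfies $|S_t-1|\le\varepsilon_1$ by (7). The divergences $J_t=\mathrm{KL}(p_t\|q_t)$ telescope in expectation:
$$\sum_{t<N}\mathbb EJ_t=\sum_{t<N}\mathbb E\log S_t-\varphi_N(z)\le D.\tag{9}$$
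We shall use the standard inequality $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$.

**The sign of the state changes slowly.** Put $\theta_t=\sigma u_t/\|u_t\|\in[-1,1]$. Let $\theta_{t,a}$ be the same quantity for $\tau_a(z)u_t$, or $0$ if that vector vanishes. Put
$$\nu_t=\sum_aq_t(a)(\theta_{t,a}-\theta_t)^2.$$
Normalization gives $\theta_t=S_t\sum_aq_t(a)\theta_{t,a}$, and so
$$\sum_aq_t(a)(\theta_{t,a}^2-\theta_t^2)\ge\nu_t-2\varepsilon_1.$$
Since $|p-q|\le2\sqrt q\,|\sqrt p-\sqrt q|+(\sqrt p-\sqrt q)^2$, replacing $q_t$ by $p_t$ changes the left side by at most $4\sqrt{\nu_tJ_t}+J_t\le\nu_t/2+9J_t$. Hence
$$\mathbb E[\theta_{t+1}^2-\theta_t^2\mid X_{1:t}]\ge\nu_t/2-9J_t-2\varepsilon_1.$$
As $\theta_N^2\le1=\theta_0^2$, summation gives
$$\sum_{t<N}\mathbb E\nu_t\le18D+4\varepsilon_1N.\tag{10}$$

**The actual predictions.** Suppose first that $|\theta_t|\ge1/(8\kappa)$. The prediction is $\hat P(a|X_{1:t})=S_tq_t(a)\theta_{t,a}/\theta_t$. Its $\chi^2$-distance from $q_t$ equals $S_t^2\theta_t^{-2}$ times the $q_t$-variance of $\theta_{t,a}$, and that variance is at most $\nu_t$. By (1),
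$$d(X_{1:t})=O(\kappa^2\nu_t+J_t).\tag{11}$$

Suppose now that $|\theta_t|<1/(8\kappa)$. Our smallness assumption gives $(1+\varepsilon_1)^k-1\le1/(8\kappa)$. From (3) with $x$ empty, and from (7),
$$\sum_{y\in O^k}|\sigma\tau_y(z)u_t|\ge\frac{3\|u_t\|}{8\kappa}.$$
If the next $k$ symbols were drawn by the rule $q$, then $|\theta_{t+k}|$ would therefore have mean at least $1/(3\kappa)$. So $(\theta_{t+k}-\theta_t)^2$ would have mean at least $1/(25\kappa^2)$. We return to the true law by $q\le2p+2(\sqrt p-\sqrt q)^2$ and the chain rule for divergences:
$$\frac1{25\kappa^2}\le\mathbb E\Big[2(\theta_{t+k}-\theta_t)^2+8\sum_{s=t}^{t+k-1}J_s\Bigm|X_{1:t}\Big].$$
The same comparison in reverse gives $\mathbb E[(\theta_{s+1}-\theta_s)^2\mid X_{1:s}]\le2\nu_s+8J_s$. By Cauchy–Schwarz,
$$\Pr\Big(|\theta_t|<\frac1{8\kappa}\Big)=O\Big(k\kappa^2\sum_{s=t}^{t+k-1}\mathbb E(\nu_s+J_s)\Big).\tag{12}$$

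Summing (11) and (12) with the help of (9) and (10) gives
$$\sum_{t<n}\mathbb E\,d(X_{1:t})=O\big(k^2\kappa^2(D+\varepsilon N)\big).$$
The theorem follows from (8) and $N\le2n$. □

The model at $z_0$ is a valid OOM, but it lies further from the estimate than the unknown error level. The algorithm does not use it. Subharmonicity carries its growth rate over to most of the signed models near $z=0$.

## 4 The Learning Curve

When $\Delta$ is of order $T^{-1/2}$, Theorem 1 gives an error of about $T^{-1/2}$. A first-order perturbation argument would suggest $T^{-1}$. The following quantity decides where the truth lies.

Draw a past $X_{-\infty:-1}$ and a future $X'_{1:\infty}$ from independent copies of the process, and put
$$\rho^a_{i,j}=\frac{P(X_{-i:-1}\,a\,X'_{1:j})}{P(X_{-i:-1})\,P(X'_{1:j})}.$$
If $V^*$ has rank $m$, this martingale in $(i,j)$ is bounded, by (3) applied to exact counts. Let $\rho^a$ be the limit of $\rho^a_{i,i}$, and define
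$$\psi(\varepsilon)=\varepsilon^2\sum_a\mathbb E\,\frac1{\rho^a+\varepsilon}.$$
The function $\psi$ is increasing and satisfies $\psi(c\varepsilon)\le c^2\psi(\varepsilon)$ for $c\ge1$. For $\varepsilon\le1$ we have $\varepsilon^2\le\psi(\varepsilon)\le\ell\varepsilon$. Jensen's inequality gives, for all $i,j$,
$$\sum_{x\in O^i,\ a\in O,\ y\in O^j}\frac{(\varepsilon P(x)P(y))^2}{P(xay)+\varepsilon P(x)P(y)}\le\psi(\varepsilon),\tag{13}$$
where $0/0=0$.

Write $x*_jy$ for the event that $x$ and $y$ occur with $j$ arbitrary symbols between them. The process is *mixing* if $P(x*_jy)\to P(x)P(y)$ for all $x,y$.

A rule for choosing $C,Q$ is *regular* if
$$(C,Q)=(C_\infty,Q_\infty)+O_P(T^{-1/2})$$
for fixed matrices with $C_\infty V^*Q_\infty$ invertible. The predictions depend only on the row space of $C$ and the column space of $Q$, so bases of these spaces may be chosen freely, subject to $\sigma C=\mathbf 1_K^{\mathsf T}$.

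If $V^*$ has rank $m$, the CEC-B algorithm of Zhao et al. (2009b) is regular. Indeed, the columns of its $Q$ span the leading $m$-dimensional right singular space of $V$. The rows of its $C$ span $\mathbf 1_K$ together with the vectors of the leading left singular space that are orthogonal to $VV^{\mathsf T}\mathbf 1_K$. Both spaces depend smoothly on $V$ near $V^*$, and $V-V^*=O_P(T^{-1/2})$ for mixing processes (Appendix A.4).

**Theorem 2** *Let the process be stationary and mixing, with an $m$-dimensional OOM. Fix $k$ such that $V^*$ has rank $m$. Run Algorithm 1 with $\eta=1/T$ on a sample of length $T$.*

*(a) If $\kappa=O_P(1)$, then with probability tending to one*
$$\sup_{n\ge T}\mathcal E_n\le(\log T)^{8}\,\psi(T^{-1/2}).$$

*(b) If the rule is regular and $P(a|h)\ge\gamma>0$ for all $a,h$, then with probability tending to one the bound in (a) holds and*
$$\inf_{n\ge T}\mathcal E_n\ge(\log T)^{-13}\,\psi(T^{-1/2}).$$

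Under the positivity condition of Hsu et al. (2012), each $\rho^a$ is bounded below, and the rate is $T^{-1}$ up to logarithms. Slower rates arise when independent pasts and futures are often nearly incompatible.

From here on we fix the process and a basis, and $V^*$ has rank $m$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that may depend on these data and, in part (b), on $C_\infty,Q_\infty$. In particular $\|\tau_x\|\lesssim P(x)$.

Let $\omega(A)$ be the product of the two largest singular values of $A$, with $\omega=0$ if $m=1$. For $P(x)>0$ put $w_x=\tau_xw/P(x)$ and $v_x=\sigma\tau_x/P(x)$.

**Proposition 3** *There is $\lambda\in(0,1)$ such that all operators $\tilde\tau_a$ in a complex neighbourhood of the true ones satisfy*
$$\sum_{x\in O^j}\omega(\tilde\tau_x)^{1/2}\lesssim\lambda^j.\tag{14}$$
*Moreover, uniformly in $i$, with sums over $h\in O^i$ and $x\in O^j$,*
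$$\sum_{h,x}P(hx)\|w_{hx}-w_x\|\lesssim\lambda^j,\qquad\sum_{h,x}P(xh)\,|v_{xh}-v_x|\lesssim\lambda^j.\tag{15}$$

See Appendix A.2 for the proof. Given $\varepsilon$, let $L$ be the least integer with $\lambda^L\le\varepsilon^8$, so that $L\asymp\log(1/\varepsilon)$.

**Proposition 4** *Let $\varepsilon$ be sufficiently small, let $(\hat\tau_a,\hat w)$ be real and $\varepsilon$-close, and let $\varepsilon^3\le\eta\le\varepsilon$. Then for all $n$,*
$$\mathcal E_n\lesssim L^5\psi(\varepsilon)+L^4/n.$$

See Appendix A.3 for the proof.

*Proof of Theorem 2(a):* Put $\varepsilon=T^{-1/2}\log T$. Since $\Delta=O_P(T^{-1/2})$, Proposition 1 shows that the learnt model is $\varepsilon$-close with probability tending to one. Apply Proposition 4, using $\psi(\varepsilon)\le(\log T)^2\psi(T^{-1/2})$ and $1/n\le1/T\le\psi(T^{-1/2})$. □

A regular rule has $\kappa=O_P(1)$ in suitable bases, so the upper bound applies to it. The lower bound is proved in Appendix A.5.

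## 5 Two Examples

In both examples $O=\{0,1,2\}$, the $e_i$ are unit vectors, and $w$ is the stationary distribution of the hidden chain.

**Every exponent occurs.** For $0<p<q<1$ consider the two-state HMM
$$\tau_0=\operatorname{diag}(p,q),\qquad\tau_1=e_1\big(\tfrac{1-p}2,\tfrac{1-q}2\big),\qquad\tau_2=e_2\big(\tfrac{1-p}2,\tfrac{1-q}2\big).$$
It is mixing, its conditional probabilities are bounded below, and $V^*$ has rank two for $k=1$.

We have $\rho^a=v\tau_au$, where $u$ and $v$ are the limits of $w_x$ along the past and of $v_y$ along the future. The last nonzero symbol of the past makes $u$ equal to $e_1$ or $e_2$. The future begins with exactly $j$ zeros with probability $\asymp q^j$, and then $v_1\asymp(p/q)^j$ and $v_2\asymp1$. On this event $\rho^1\asymp(p/q)^j$, while $\rho^0,\rho^2\gtrsim(p/q)^j$. Hence
$$\psi(\varepsilon)\asymp\varepsilon^2\sum_{j\ge0}\frac{q^j}{(p/q)^j+\varepsilon}.$$
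If $q^2\le p$, the sum is $O(\log(1/\varepsilon))$. If $q^2>p$, it is dominated by the term with $(p/q)^j\asymp\varepsilon$. Theorem 2 thus gives, in probability and uniformly for $n\ge T$,
$$\mathcal E_n=T^{-\beta+o(1)},\qquad\beta=\min\Big\{1,\ \frac{\log p}{2\log(p/q)}\Big\}.$$
This holds for every regular rule and every fixed $k$. For instance, $p=\frac18$ and $q=\frac12$ give $\beta=\frac34$. Every $\beta\in(\frac12,1]$ occurs, so the exponent of $\Delta$ in Theorem 1 cannot be improved.

**Parameter accuracy alone is not enough.** Consider the three-state HMM
$$\tau_0=\operatorname{diag}(\tfrac14,\tfrac12,\tfrac34),\qquad\tau_1=e_1(\tfrac14,\tfrac14,0),\qquad\tau_2=e_3(\tfrac12,\tfrac14,0)+e_2(0,0,\tfrac14).$$
For $s=2^{-j}$, $j\ge4$, keep $w$ and $\tau_2$, and put
$$\hat\tau_0=\tau_0-s\,e_3e_3^{\mathsf T},\qquad\hat\tau_1=\frac{e_1-se_2}{1-s}\,(\tfrac14,\tfrac14,0)+s\,e_3e_3^{\mathsf T}.$$
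This model is normalized and within $O(s)$ of the truth. We run it without dithering.

The symbols $0$ and $1$ preserve the coordinate blocks $\{1,2\}$ and $\{3\}$, and the symbol $2$ exchanges them. The model's state is therefore the sum of a *right part*, in the block of the hidden state, and a *wrong part*, in the other block.

The wrong part always stays nonnegative and nonzero. In block $\{3\}$ it is only multiplied by positive numbers or moved to $e_2$. When it lies in $\{1,2\}$, the hidden state is $3$, so the symbol $1$ cannot occur.

The right part is annihilated by the word $10^j1$. After $10^j$ it is a multiple of $e_1-e_2$, which $\hat\tau_1$ maps to zero. This word occurs almost surely.

From then on, whenever the hidden state lies in $\{1,2\}$, the model gives the symbol $1$ probability $s$. The history reveals the block, so the true probability is $\frac14$. The long-run error is therefore at least $(w_1+w_2)/16$, however small $s$ is. Once trapped, the model issues only valid probability vectors.

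## 6 Conclusions and Discussion

We have studied learnt OOMs as recursive predictors, for stationary processes and the correct model dimension. The findings are these.

- Once the model is dithered, the CEC criterion and the counting error control the time-averaged prediction error at every horizon, without any repair of negative probabilities.
- For mixing processes with conditional probabilities bounded below, all regular rules with a fixed sufficient string length have the same learning curve $\psi(T^{-1/2})$, up to logarithmic factors.
- For such processes and rules, optimizing $C$ and $Q$ cannot change the exponent of the curve, which may be anywhere in $(\frac12,1]$.

Several questions remain open.

- Can sampling noise replace the dither? The second example uses a specially chosen perturbation and does not show that undithered CEC fails on typical data.
- Do the bounds hold at each time, rather than on average?
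- What is the learning curve when some words are forbidden, or when the basic strings grow with $T$? Theorem 2(b) covers neither case.

## A Proofs

### A.1 Proof of Proposition 2

Rescale so that $z_0=0$ and $r=1$, whence $\eta\le1$. We may assume $\varphi(0)>-\infty$. By the Riesz decomposition (Ransford, 1995, Section 4.5), the nonnegative superharmonic function $A-\varphi$ is the sum of a nonnegative harmonic function and a potential $\int g(\cdot,\zeta)\,d\mu(\zeta)$. Here $\mu\ge0$ and
$$g(z,\zeta)=\log\frac{|1-\bar\zeta z|}{|z-\zeta|}.$$
It suffices to treat each constituent separately.

By Harnack's inequality, the harmonic part is at most three times its central value on $I$. If $|\zeta|>\frac34$, Harnack's inequality in the disc of radius $\frac34$ gives $g(z,\zeta)\le5g(0,\zeta)$ on $I$. If $|\zeta|\le\frac34$, then $g(0,\zeta)\ge\log\frac43>\frac14$, while $g(z,\zeta)\le\log(2/|z-\zeta|)$ has average at most $\log(4e/\eta)$ on $I$. □

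### A.2 Proof of Proposition 3

For $x\in O^j$ with $P(x)>0$, the matrix $M_x=\Phi\tau_x\Psi/P(x)$ is the joint law of the $k$ symbols after and the $k$ symbols before an occurrence of $x$. Their conditional mutual information is
$$I_j=H(X_{j+1:j+k}\mid X_{1:j})-H(X_{j+1:j+k}\mid X_{1-k:j}).$$
By stationarity, both entropies are terms of the same decreasing sequence, so $I_j\to0$.

By Pinsker's inequality, the expected entrywise $\ell_1$-distance of $M_x$ from a rank-one matrix is at most $\sqrt{2I_j}$. This also bounds the expected second singular value of $M_x$. Since $\|M_x\|_2\le1$ and $\Phi,\Psi$ have rank $m$,
$$\sum_{x\in O^j}\omega(\tau_x)^{1/2}\lesssim I_j^{1/4}\to0.$$
Choose $j$ for which the sum is below $\frac12$. It remains so for nearby operators. The function $\omega$ is the spectral norm of the exterior square and hence submultiplicative, which proves (14).

For row vectors $v,v'$ and column vectors $u,u'$, the same description of $\omega$ gives
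$$|(vAu)(v'Au')-(vAu')(v'Au)|\le\omega(A)\,|v||v'||u||u'|.\tag{16}$$
Take $A=\tau_x$, $u=\tau_hw$, $u'=w$ and $v'=\sigma$. Then
$$P(hx)\|w_{hx}-w_x\|\lesssim\frac{\omega(\tau_x)P(h)}{P(x)}\lesssim\omega(\tau_x)^{1/2}P(h).$$
Taking instead $v=\sigma\tau_h$ and letting $u$ vary gives the same bound for $P(xh)|v_{xh}-v_x|$. Summation proves (15). □

### A.3 Proof of Proposition 4

Write $\psi=\psi(\varepsilon)$. The first two steps apply to any complex $O(\varepsilon)$-close model $(\tilde\tau_a,\tilde w)$. We denote its word function by $\tilde P$ and put $r(x)=\tilde P(x)/P(x)-1$ when $P(x)>0$.

**Short words.** Let $F(p,e)=e^2/(p+e)$ for $p,e\ge0$. This function is increasing and 1-Lipschitz in $e$. It satisfies
$$\min\{e,e^2/p\}\le2F(p,e),\qquad F\Big(p,\sum_{i=1}^je_i\Big)\le j\sum_{i=1}^jF(p,e_i).$$

For $|x|=j\le2L$, expand $\tilde P(x)-P(x)$ in the perturbations. By (2), the first-order term belonging to a factorization $x=y_1ay_2$ is $O(\varepsilon P(y_1)P(y_2))$. The term from $\tilde w-w$ is $O(\varepsilon P(x))$. The higher-order terms have total modulus $O(L^2\varepsilon^2)$ when summed over $x$. Hence (13) gives
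$$\sum_{x\in O^j}F\big(P(x),|\tilde P(x)-P(x)|\big)\lesssim L^2\psi.\tag{17}$$

For a random word of length $j$ it follows that $\mathbb E\min\{|r|,|r|^2\}\lesssim L^2\psi$. Also $|\mathbb Er|\lesssim L^2\psi$, because $\sum_x\tilde P(x)=1$ and (17) bounds the mass on words with $P(x)=0$. Expanding the logarithm, we get for every event $\mathcal G\subseteq\{|r|\le\frac12\}$
$$\big|\mathbb E[\log|1+r|;\mathcal G]\big|\lesssim L^2\psi+\Pr(\mathcal G^c).\tag{18}$$

**Blocks.** For consecutive blocks $x,y$ of length $L$, put
$$A_x=\frac{\tilde\tau_x}{P(x)},\qquad\varrho=\frac{P(xy)}{P(x)P(y)}.$$
Call the pair *good* if
$$|r(x)|,|r(xy)|\le\tfrac12,\qquad\varrho\ge\varepsilon^2,\qquad\|A_x\|,\|A_y\|\le\varepsilon^{-2},\qquad\omega(A_x)\le\varepsilon^{12}.$$
We have $\mathbb E\varrho^{-1}\le1$ and $\mathbb E\|A_x\|\lesssim1$, and (14) gives $\mathbb E\,\omega(A_x)^{1/2}\lesssim\varepsilon^8$. By Markov's inequality and (17), a pair is bad with probability $O(L^2\psi)$.

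If $|r(x)|\le\frac12$ and $\omega(A_x)\le\varepsilon^{12}$, then (16) gives, for every vector $U$,
$$A_xU=\frac{\sigma A_xU}{1+r(x)}\,A_x\tilde w+e,\qquad\|e\|\lesssim\varepsilon^{12}\|U\|.\tag{19}$$
Put $\delta=\varepsilon^7$. A time $t$ with history $X_{1:t}=hx$, $|x|=L$, is called *aligned* if these two conditions on $x$ hold and $|\sigma A_xU|>\delta\|U\|$ for $U=\tilde\tau_h\tilde w$. Alignment depends only on the history.

Split $X_{1:N}=x_0x_1\cdots x_J$ with $|x_0|<L$ and all other blocks of length $L$. Let $x_{J+1}$ be the next block. Put
$$U_0=\frac{\tilde\tau_{x_0}\tilde w}{P(x_0)},\qquad U_j=A_{x_j}U_{j-1},\qquad Z_j=|\sigma A_{x_{j+1}}U_j|+\delta\|U_j\|.$$
For $(x,y)=(x_j,x_{j+1})$ define
$$g_j=\begin{cases}\varrho\,\dfrac{|1+r(xy)|+2\varepsilon^3}{|1+r(x)|}&\text{if the pair is good,}\\[2mm](1+\|A_x\|)(1+\|A_y\|)/\delta&\text{otherwise.}\end{cases}$$
For a bad pair, $Z_j\le g_jZ_{j-1}$ is immediate. For a good pair we have
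$$\sigma A_yA_x\tilde w=\varrho(1+r(xy)),\qquad\delta\|A_x\tilde w\|\le2\varepsilon^3\varrho,\qquad g_j\ge\varepsilon^2/3.$$
So (19) yields, for small $\varepsilon$,
$$Z_j\le g_j|\sigma A_xU_{j-1}|+O(\varepsilon^{10})\|U_{j-1}\|\le g_j\Big(|\sigma A_xU_{j-1}|+\frac\delta4\|U_{j-1}\|\Big).$$
This is at most $g_jZ_{j-1}$. It is at most $\frac58g_jZ_{j-1}$ if the end of $x_j$ is not aligned. Let $M$ count the indices $1\le j\le J$ whose pair is good but whose end time is not aligned. Then
$$\delta\|U_J\|\le Z_0\,(5/8)^M\prod_{j=1}^Jg_j.\tag{20}$$

We claim that $\mathbb E\log(g_j/\varrho)\lesssim L^3\psi$. On good pairs this follows from (18). On bad pairs, use $\log(1/\delta)\lesssim L$, and apply $\log Y\le2\log(1/\varepsilon)+\varepsilon^2Y$ to $Y=1+\|A_x\|$, $1+\|A_y\|$ and $1/\varrho$. Each of these has bounded mean.

Further, $\mathbb E\log Z_0\lesssim1$ by Jensen's inequality. Stationarity gives $\mathbb E\log(\varrho P(x_j))=-H(x_2|x_1)$, and for $J\ge1$
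$$H(X_{1:N})\le H(x_0)+H(x_1)+(J-1)H(x_2|x_1).$$
Finally, $\tilde\tau_{X_{1:N}}\tilde w=U_J\prod_{j=0}^JP(x_j)$. Taking logarithms and expectations in (20), we find that the growth function (5) of the model satisfies
$$\varphi_N+\log\tfrac85\cdot\mathbb EM\le b_N,\qquad b_N:=c\,(L+NL^2\psi),\tag{21}$$
for a constant $c\ge1$.

**Growth from below.** With $z_0=2\varepsilon$ and $G_a$ as in (6), consider the operators
$$(1-sz_0)\tau_a+sG_a=\tau_a+s(\tau_a(z_0)-\tau_a),\qquad s\in\mathbb C,\ |s|<2,$$
with initial vector $\hat w$. These models are $O(\varepsilon)$-close. Their growth function is subharmonic in $s$, at most $b_N$ by (21), and at least $\log(1-\varepsilon)$ at $s=0$. By Proposition 2 it is at least $-O(Lb_N)$ at some $s\in[1-\varepsilon,1]$.

For this $s$ we have $1-sz_0\le(1+4\varepsilon^2)(1-z_0)$. Since $\tau_a$ and $G_a$ preserve positivity, the growth at $s$ exceeds the growth at $1$ by at most $4\varepsilon^2N\lesssim b_N$. Thus $\varphi_N(z_0)\ge-O(Lb_N)$.

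The models $\tau_a(z)$ with $|z-z_0|<4\varepsilon$ are also $O(\varepsilon)$-close. A second use of Proposition 2, with $I=[0,\eta]$, gives
$$\mathbb E_z\big(b_N-\varphi_N(z)\big)\lesssim L^2b_N.$$
By (21), $\mathbb E_z\mathbb EM\lesssim L^2b_N$. Apply this to the largest $N<n$ in each residue class modulo $L$, and add the bad pairs and the first $L$ times. For the dithered model we obtain
$$\mathbb E_z\mathbb E\,\#\{t<n:\ t\text{ is not aligned}\}\lesssim L^4+nL^5\psi.\tag{22}$$

**Predictions at aligned times.** At an aligned time with history $hx$, (19) provides a vector $e'$ such that for all words $y$
$$\hat P(y|hx)=\hat P(y|x)+\sigma\tau_y(z)e',\qquad\|e'\|\lesssim\varepsilon^5.\tag{23}$$
By (1),
$$d(hx)\lesssim\varepsilon^5+\|w_{hx}-w_x\|+\sum_a\big(\langle\hat P(a|x)\rangle-\sqrt{P(a|x)}\big)^2.$$
The second term has mean $O(\varepsilon^8)$ by (15). Since $|r(x)|\le\frac12$, the third term times $P(x)$ is
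$$\lesssim P(x)r(x)^2+\sum_a\big(\langle\hat P(xa)\rangle-\sqrt{P(xa)}\big)^2.$$
By (1) and (17), the sum over these $x$ is $O(L^2\psi)$. Together with (22), this proves the proposition. □

### A.4 The Counting Statistics of a Mixing Process

Put $\tau=\sum_a\tau_a$. Mixing gives $\Phi\tau^j\Psi\to\Phi w\sigma\Psi$, hence $\tau^j\to w\sigma$, necessarily at a geometric rate. Since $\|\tau_x\|\lesssim P(x)$, there is $\lambda_1<1$ with
$$|P(x*_jy)-P(x)P(y)|\lesssim\lambda_1^jP(x)P(y)\quad\text{for all }x,y.\tag{24}$$

We use the martingale decomposition of Gordin (1969). Let $\xi_t$ be the indicator vector of $X_{t-2k:t}$ minus $f^*$. By (24), the vector $\zeta_t=\sum_{j\ge1}\mathbb E[\xi_{t+j}\mid X_{-\infty:t}]$ is bounded. The vectors $\xi_t+\zeta_t-\zeta_{t-1}$ are bounded stationary ergodic martingale differences. Let $\Sigma$ be their covariance. The martingale central limit theorem gives
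$$\sqrt T\,(f-f^*)\Rightarrow\mathcal N(0,\Sigma).$$
In particular $\Delta=O_P(T^{-1/2})$.

For $g\in\ker\Sigma$ the martingale part vanishes, so
$$|g\cdot(f-f^*)|\lesssim|g|/T\tag{25}$$
on every training sequence of positive probability. If all words have positive probability, we may average (25) under any other stationary process and let $T\to\infty$. Its $(2k+1)$-word probabilities $f'$ therefore satisfy
$$f'-f^*\perp\ker\Sigma.\tag{26}$$

### A.5 Proof of Theorem 2(b)

Put $\varepsilon=T^{-1/2}\log T$ and $\psi=\psi(\varepsilon)$, so that $L\asymp\log T$. We construct words on which the sampling error is amplified as much as $\psi$ predicts, while a first-order expansion is still valid.

**Linearization.** Work in the basis where $C_\infty\Phi=I$. Conjugating by $C\Phi=I+O_P(T^{-1/2})$ brings the learnt model to this basis. Let $\mathcal D$ be the differential at $f^*$ of the undithered learning rule with the fixed matrices $C_\infty,Q_\infty$. By (4) and regularity, the dithered model differs from the truth by
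$$\mathcal D(f-f^*)+O_P(1/T),$$
uniformly in $z\le1/T$. We restrict attention to training sequences for which the model is $O(\varepsilon)$-close, the remainder is at most $\varepsilon^2$, and (22) holds. Their probability tends to one.

For a nonempty word $x$ define
$$R(x)=\max\Big\{\frac{P(y_1)P(y_2)}{P(y_1ay_2)}:\ y_1ay_2\text{ is a prefix of }x\Big\},$$
where $y_1,y_2$ may be empty. Then $1\le R(x)\le R(xb)\le R(x)/\gamma$. Each ratio has mean $\ell$, so
$$\Pr\big(R(X_{1:L})>L^3\big)\le\ell/L.\tag{27}$$
If $x=y_0a_1y_1\cdots a_jy_j$, applying the definition successively from the left gives
$$P(y_0)\cdots P(y_j)\le R(x)^jP(x).\tag{28}$$
By (2), a term of order $j$ in the expansion of $\hat P(x)$ is thus at most $(c\,\varepsilon R(x))^jP(x)$ in modulus.

Let $|xy|=O(L)$, write $R=R(xy)$, and suppose $\varepsilon LR=o(1)$. Let $g_{x,y}$ be the gradient at $f^*$ of $\log\hat P(y|x)$ under the fixed rule. The preceding bounds give
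$$\frac{\hat P(y|x)}{P(y|x)}-1=g_{x,y}\cdot(f-f^*)+O\big((\varepsilon LR)^2\big),\qquad|g_{x,y}|\lesssim LR.\tag{29}$$

**Sensitive words.** We construct numbers $R_0\in[1,\,1/(\varepsilon L^5)]$ and $\pi>0$ with
$$\pi R_0^2\,\varepsilon^2\gtrsim\psi/L^5.\tag{30}$$
For each $x\in O^L$ with $R(x)\le L^3$, we also construct a prefix-free set $Y(x)$ of words of length at most $3L+1$ such that:

1. $P(Y(x)|x)\ge\pi$;
2. $R(xy)\lesssim R_0+L^3$ for $y\in Y(x)$;
3. $\frac{d}{ds}\log P_s(y|x)\big|_{s=0}\gtrsim R_0$ for $y\in Y(x)$.

Here $P_s$, for small $s\ge0$, is one of two fixed smooth families of stationary processes with $m$-dimensional OOMs and $P_0=P$.

Put $M_a(t)=\Pr(\rho^a_{L,L}\le t)$. Let $\Theta$ be the supremum of $M_a(t)/t$ over $a\in O$ and $t\in[\varepsilon L^5,L^{-5}]$. The ratio $\rho^a_{i,j}$ has the form $v_y\tau_aw_x$ with bounded factors, so (15) gives $\mathbb E|\rho^a-\rho^a_{L,L}|\lesssim\varepsilon^8$. Replacing $\rho^a$ by $\rho^a_{L,L}$ therefore changes $\psi/\varepsilon^2$ by $O(\varepsilon^6)$. Split the range of $\rho^a_{L,L}$ at $\varepsilon L^5$, at $L^{-5}$, and dyadically in between. This gives
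$$\psi/\varepsilon^2\lesssim L^5(1+\Theta).$$
For (30) it thus suffices that $\pi R_0^2\gtrsim1+\Theta$.

*Case $\Theta<1$.* Fix a symbol $a$. Let $\chi(s)$ be the simple eigenvalue near $1$ of $\tau+(e^s-1)\tau_a$. Choose smooth left and right eigenvectors $\sigma_s,w_s$ through $\sigma,w$ with $\sigma_sw_s=1$. With $\#_a(x)$ the number of occurrences of $a$ in $x$, put
$$P_s(x)=\chi(s)^{-|x|}e^{s\#_a(x)}\sigma_s\tau_xw_s.$$
Since $\|\tau_x\|\lesssim P(x)$, these numbers are positive for small $s$. The eigenvector equations make them a stationary process.

We have $\chi'(0)=P(a)<1$. The derivative of $\log P_s(x)$ at $0$ is therefore $\#_a(x)-|x|P(a)+O(1)$, uniformly in $x$. For a sufficiently large constant $n_0$, the choices $Y(x)=\{a^{n_0}\}$, $R_0=1$ and $\pi=\gamma^{n_0}$ meet all requirements.

*Case $\Theta\ge1$.* Choose $a,t$ in the above range with $M_a(t)/t\ge\Theta/2$, and put $R_0=1/(6t)\ge L^5/6$. Let $Y(x)$ consist of the prefix-minimal words $y$ with $|y|\le3L+1$ and $R(xy)\ge R_0$. Then $R(xy)\le R_0/\gamma$, which is property 2.

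Let $P_s$ have the operators $(1-s)\tau_b+s\,w\sigma/\ell$ and initial vector $w$. For any word $h$,
$$\frac d{ds}\log P_s(h)\Big|_{s=0}=\frac1\ell\sum_{h=y_1by_2}\frac{P(y_1)P(y_2)}{P(h)}-|h|.$$
By minimality, some summand for $h=xy$ is at least $R_0$. For $h=x$ the sum is at most $L^4$. This proves property 3.

For property 1, define a probability measure on continuations of $x$ by
$$\mu(y_0y_1ay_2)=P(y_0y_1|x)P(y_2),\qquad y_0,y_1,y_2\in O^L.$$
Every prefix $y$ has $\mu$-probability at most $R(xy)P(y|x)$. Hence
$$\mu(Y(x))\le(R_0/\gamma)\,P(Y(x)|x),$$
where $\mu(Y(x))$ is the probability of having a prefix in $Y(x)$.

By (24), for large $T$ the $\mu$-law of $(y_1,y_2)$ is at least $\frac12P(y_1)P(y_2)$. Given $(y_1,y_2)$, the ratio $P(xy_0y_1ay_2)/(P(xy_0y_1)P(y_2))$ has mean
$$\frac{P(x*_Ly_1ay_2)}{P(x*_Ly_1)P(y_2)}\le\frac{3P(y_1ay_2)}{P(y_1)P(y_2)}.$$
By Markov's inequality, that ratio is at most $6t=1/R_0$ with $\mu$-probability at least $M_a(t)/4$. On this event the continuation has a prefix in $Y(x)$. We may therefore take $\pi=\gamma M_a(t)/(4R_0)$, and then $\pi R_0^2\gtrsim\Theta$.

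**The sampling error shows on sensitive words.** By Proposition 1, the fixed rule returns $P_s$ exactly when it is given the $(2k+1)$-word probabilities $f_s$ of $P_s$. Property 3 thus reads $g_{x,y}\cdot\dot f_0\gtrsim R_0$. By (26), $\dot f_0\perp\ker\Sigma$. So the component $g'_{x,y}$ of $g_{x,y}$ orthogonal to $\ker\Sigma$ satisfies $|g'_{x,y}|\gtrsim R_0$.

Call the pair $(x,y)$ *visible* if
$$|g'_{x,y}\cdot(f-f^*)|\ge\frac{|g'_{x,y}|}{L\sqrt T}.$$
By the central limit theorem and compactness of the unit sphere of $(\ker\Sigma)^\perp$, each pair is visible with training probability $1-o(1)$, uniformly in the pair.

Average this over $x$ drawn from $P$ subject to $R(x)\le L^3$, and over $y$ drawn from $P(\cdot|x)$ conditioned on $Y(x)$. Markov's inequality and (27) show that, with training probability tending to one, there is a set $\mathcal X\subseteq O^L$ of probability at least $\frac34$ with this property: for each $x\in\mathcal X$, the visible words $y\in Y(x)$ have total probability at least $\pi/2$ given $x$.

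For a visible pair, property 2 and $\varepsilon R_0\le L^{-5}$ make the remainder in (29) $o(\varepsilon R_0/L^2)$. By (25), the same holds for the contribution of $g_{x,y}-g'_{x,y}$. Hence
$$\Big|\frac{\hat P(y|x)}{P(y|x)}-1\Big|\gtrsim\frac{\varepsilon R_0}{L^2}.\tag{31}$$

**Transfer to the running filter.** Call a time with history $hx$ *suitable* if it is aligned, $x\in\mathcal X$, and $\|w_{hx}-w_x\|\le\varepsilon^5$. By (15) and (22), for large $T$ and every $n\ge T$, the expected number of suitable times before $n-3L$ is at least $n/2$. The expectation includes $z$.

At a suitable time let $y\in Y(x)$ be visible, and expand $\sigma\tau_y(z)e'$ in (23). Write $x=x'b$, note that $P(x)\le P(x')$, and apply (28) to $xy$ with its first cut at $b$. With $R=R(xy)$ this gives
$$|\hat P(y|hx)-\hat P(y|x)|\lesssim\varepsilon^5R\,(1+c\,\varepsilon R)^{|y|}P(y|x)\lesssim\varepsilon^4P(y|x).$$
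Likewise $|P(y|hx)-P(y|x)|\lesssim\varepsilon^5P(y)\lesssim\varepsilon^4P(y|x)$. So (31) remains true with $hx$ in place of $x$, and a visible word follows with conditional probability at least $\pi/4$.

The quotient $\hat P(y|hx)/P(y|hx)$ is a product of at most $3L+1$ one-step quotients, unless a denominator vanishes, in which case the loss at that step is one. One of these quotients must differ from one by $\gtrsim\varepsilon R_0/L^3$. Since conditional probabilities are at least $\gamma$, the loss at that step is $\gtrsim\varepsilon^2R_0^2/L^6$.

Each step lies in at most $3L+1$ of these windows. Summing over the suitable times and using (30), we obtain for all $n\ge T$
$$\mathcal E_n\gtrsim\frac{\pi R_0^2\varepsilon^2}{L^7}\gtrsim\frac{\psi(\varepsilon)}{L^{12}}\ge\frac{\psi(T^{-1/2})}{L^{12}}.\qquad\square$$
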